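# OPTIMAL LOCAL RATES OF THE VARIABLE-METRIC EXTRAGRADIENT METHOD FOR SADDLE-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

We find the best local convergence factor of the extragradient method when each of the two groups of variables has its own positive definite metric. The function is convex–concave and twice continuously differentiable near an interior saddle point with a nonsingular Hessian, and the metrics may depend on this Hessian. The optimal factors for constant and for periodic metrics are expressed through the canonical angles of the Hessian. With uniformly bounded and uniformly positive definite metrics, local superlinear convergence is possible exactly when the Hessian has a nonzero diagonal block and its largest angle is at least $60^\circ$.

**Keywords:** saddle-point problems, extragradient methods, variable metric, canonical angles, superlinear convergence.

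## 1. Introduction

Saddle points describe the solutions of zero-sum games and of constrained convex programs. The extragradient method [1] computes them from gradients and projections alone, but it may be slow.

Budak and Nichiporchuk [2] give each of the two groups of variables a variable metric, with the aim of gaining speed at a lower cost than Newton's method. They study convergence for small steps and decreasing matrices, without estimating the rate or giving formulas for the matrices. This raises the question of how much speed such metrics can provide at all. In minimization, a suitable metric turns the gradient method into Newton's method. Here the metric is symmetric and block diagonal, whereas the Jacobian that it should compensate is in general neither.

For a given metric, the local rate is determined by the spectrum of the Jacobian [3]. Wang and Chizat [4] show that when the diagonal blocks are small, the rate typically depends on their average curvature. Superlinear extragradient methods are known that use nonsymmetric approximations of the whole Jacobian [5].

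The closest results come from linear algebra. If one diagonal block vanishes and the other is invertible, a block-diagonal preconditioner built from the Schur complement leaves at most three eigenvalues [6]. With our signs they are $1$ and $e^{\pm i\pi/3}$, and the last two happen to be the roots of the extragradient polynomial. Southworth and Olivier [7] show that this clustering is lost when both diagonal blocks are present, and ask which choice is then optimal, and in what sense. The possible arguments of the eigenvalues under complex congruence are described in [8, 9]. The inequalities of those papers underlie our lower bounds, but their converse constructions need not be real or block diagonal.

In this article we answer the question at an interior saddle point with a nonsingular Hessian. Suppose that its diagonal blocks are not both zero. If the two groups have equal dimensions, the best factor for a constant metric depends only on the *mean* canonical angle and vanishes when this angle reaches $60^\circ$. For unequal dimensions it is $3/4$. For periodic metrics the best factor is a geometric mean of contributions of the individual angles, and it vanishes when the *largest* angle reaches $60^\circ$. The results are local, and the matrices are not subject to the monotonicity and step restrictions of [2].

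## 2. Optimal Constant Metric for Saddle-Point Problems

Let $z_*=(x_*,y^*)$ be a saddle point of $f$:

$$f(x_*,y)\le f(x_*,y^*)\le f(x,y^*)\qquad \forall x\in X\subseteq\mathbb R^n,\quad \forall y\in Y\subseteq\mathbb R^m .$$

The method of [2] has the form

$$\begin{aligned}
\bar x_k&=P_X^{G_k}\big(x_k-G_k^{-1}f'_x(x_k,y_k)\big),& \bar y_k&=P_Y^{H_k}\big(y_k+H_k^{-1}f'_y(x_k,y_k)\big),\\
x_{k+1}&=P_X^{G_k}\big(x_k-G_k^{-1}f'_x(\bar x_k,\bar y_k)\big),& y_{k+1}&=P_Y^{H_k}\big(y_k+H_k^{-1}f'_y(\bar x_k,\bar y_k)\big).
\end{aligned}\tag{1}$$

Here $G_k,H_k$ are symmetric positive definite matrices, into which we have absorbed the step length, and $P_X^G$ is the projection in the norm $\langle Gx,x\rangle^{1/2}$. The following conditions are assumed throughout.

1. The sets $X,Y$ are closed and convex, and $f$ is differentiable, convex in $x$, and concave in $y$.
2. The point $z_*$ is interior to $X\times Y$, and $f$ is twice continuously differentiable near it.
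3. With $A=f''_{xx}(z_*)$, $B=f''_{xy}(z_*)$, $C=-f''_{yy}(z_*)$, the matrix
$$J=\begin{pmatrix}A&B\\-B^T&C\end{pmatrix}$$
is nonsingular.

Put $N=n+m$ and $\kappa=\min(n,m)$. The symmetric part $S=\operatorname{diag}(A,C)$ of $J$ is positive semidefinite. With $E=\operatorname{diag}(I_n,-I_m)$, the matrix $EJ$ is symmetric. Let $\mathcal D$ be the set of all positive definite $D=\operatorname{diag}(G,H)$.

Near $z_*$ the projections are inactive. For $z_k=(x_k,y_k)$ and $D_k=\operatorname{diag}(G_k,H_k)$ we obtain

$$z_{k+1}-z_*=T(D_k)(z_k-z_*)+o(\|z_k-z_*\|),\qquad T(D)=p(D^{-1}J),\quad p(w)=1-w+w^2,\tag{2}$$

uniformly for $D_k$ in compact subsets of $\mathcal D$. Denoting the spectral radius by $\rho$, define

$$\rho_c=\inf_{D\in\mathcal D}\rho(T(D)),\qquad 
\rho_v=\inf_{q\ge1}\ \inf_{D_1,\dots,D_q\in\mathcal D}\rho\big(T(D_q)\cdots T(D_1)\big)^{1/q}.$$

If a map is differentiable at a fixed point and its derivative there has spectral radius less than one, then the point is attracting. The spectral radius then equals the supremum of $\limsup\|z_k-z_*\|^{1/k}$ over the iterative sequences converging to it [10, Theorem 10.1.4]. Thus $\rho_c$ and $\rho_v$ are the optimal local factors per iteration for constant and for periodic metrics. The number $\rho_c$ also covers continuous point-dependent metrics $G(x),H(y)$, because only their values at $z_*$ enter the derivative.

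Separate linear changes of $x$ and $y$ transform $J$ and $D$ by the same congruence. They preserve $\mathcal D$ and replace $T(D)$ by a similar matrix. We use them to simplify $J$, as in the theory of balanced realizations [11].

**Lemma 1.** *After such changes, $J$ is a direct sum of $\operatorname{rank}B$ blocks*

$$\begin{pmatrix}a&1\\-1&c\end{pmatrix},\qquad a=c\ge0\quad\text{or}\quad (a,c)\in\{(1,0),(0,1)\},$$

*each acting on one coordinate of $x$ and one of $y$, and of $1\times1$ blocks equal to $1$.*

**Proof.** Since $J$ is nonsingular, $A$ is positive definite on $\ker B^T$ and $C$ on $\ker B$. Split off these kernels using their $A$- and $C$-orthogonal complements. They give the $1\times1$ blocks, and on the complements we can take $B=I$.

If now $A=0$, diagonalize $C$ orthogonally. Otherwise $CA$ has a real eigenvector $x$ with $y=Ax\ne0$. Indeed, either $A^{1/2}CA^{1/2}$, and hence $CA$, has a positive eigenvalue, or $CA=0$. Then $\langle x,y\rangle>0$ and $Cy$ is a multiple of $x$. Decomposing the first space as $\mathbb Rx\oplus y^\perp$ and the second as $\mathbb Ry\oplus x^\perp$ splits off a $2\times2$ block. Continue by induction and rescale the coordinates. Q.E.D.

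We call the $2\times2$ blocks *pairs* and the others *singles*. A pair with $a\ne c$ is *one-sided*. The *angle* of a pair is $\operatorname{arccot}\sqrt{ac}\in(0,\pi/2]$. Adding zeros if necessary, we obtain the *canonical angles*

$$\varphi_1\ge\dots\ge\varphi_\kappa\ge0,\qquad \bar\varphi=(\varphi_1+\dots+\varphi_\kappa)/\kappa .$$

They do not depend on the reduction, since the eigenvalues of $J^{-1}J^T$ are $e^{\pm2i\varphi_j}$ and $|n-m|$ ones. If $A$ and $C$ are positive definite, there are no one-sided pairs, and the numbers $\tan\varphi_j$ are the singular values of $A^{-1/2}BC^{-1/2}$.

The rates will be expressed through the nonincreasing function

$$r(\varphi)=\min\{|p(w)|:\ |\arg w|\le\varphi\},\qquad 0\le\varphi\le\pi/2 .$$

**Lemma 2.** *The function $r$ is continuous, $r(0)=3/4$, and $r(\varphi)=0$ exactly when $\varphi\ge\pi/3$. For $\varphi\le\pi/3$ we have $r(\varphi)=\min_{t>0}|p(te^{i\varphi})|$. The function $\log r$ is strictly concave on $[0,\pi/3)$.*

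**Proof.** The roots of $p$ are $e^{\pm i\pi/3}$, and its minimum on the real line is $3/4$. Together with the minimum modulus principle, this gives all but the last assertion.

The function $u(s,\varphi)=\log|p(e^{s+i\varphi})|$ is harmonic for $|\varphi|<\pi/3$. Hence $\log r(|\varphi|)=\min_\tau u(s+\tau,\varphi)$ is superharmonic in $(s,\varphi)$. As it does not depend on $s$, it is concave. If it were affine on an interval, $u-\log r$ would be a nonnegative harmonic function with an interior zero in the corresponding strip. It would then vanish identically, although $u\to\infty$ as $s\to\infty$. Q.E.D.

The first part of the next lemma is a version of the inequalities in [8, 9]. We include a proof because $S$ may be singular.

**Lemma 3.** *Let $D\in\mathcal D$. The eigenvalues of $D^{-1}J$ are nonzero and have nonnegative real parts. Let $\theta_1\ge\dots\ge\theta_l$ be the arguments of those in the open upper half-plane, counted with multiplicity. Then:*

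1. *$\theta_1+\dots+\theta_k\le\varphi_1+\dots+\varphi_k$ for $k\le l$;*
2. *$l\le\kappa$.*

**Proof.** The real parts are nonnegative because $Jz=\lambda Dz$ implies $\operatorname{Re}\lambda\cdot z^*Dz=z^*Sz$. By Schur's theorem, for $k\le l$ there is a complex $N\times k$ matrix $Z$ with

$$JZ=DZ\Lambda,\qquad Z^*DZ=I,$$

where $\Lambda$ is triangular and its diagonal entries have arguments $\theta_1,\dots,\theta_k$.

Take $k=l$ and $K=Z^*EDZ$. Since $Z^*EJZ=K\Lambda$ is Hermitian, $K\Lambda=\Lambda^*K$. The spectra of $\Lambda$ and $\Lambda^*$ are disjoint, so $K=0$. Thus $x^*Gx=y^*Hy$ for every $(x,y)$ in the range of $Z$. This range therefore projects injectively to both $\mathbb C^n$ and $\mathbb C^m$, which proves 2.

For 1, suppose first that $S\succ0$. If $K=R+i\Omega$ with $R\succ0$ and $\Omega$ Hermitian, let $\gamma(K)$ be the sum of the arctangents of the eigenvalues of $R^{-1}\Omega$. This is a continuous branch of $\arg\det K$ on a convex set. The segment joining $\Lambda=Z^*JZ$ to its diagonal part lies in this set, and the determinant is constant on it. Hence $\gamma(\Lambda)=\theta_1+\dots+\theta_k$.

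For $J$ itself, the eigenvalues of $R^{-1}\Omega$ are $\pm\tan\varphi_j$ and zeros. The Courant–Fischer theorem now gives $\gamma(Z^*JZ)\le\varphi_1+\dots+\varphi_k$.

For singular $S$, apply this to $J+\varepsilon I$ in the coordinates of Lemma 1. Its angles do not exceed those of $J$, and we let $\varepsilon\to0$. Q.E.D.

We now show that a real block-diagonal metric can distribute the total angle evenly among the eigenvalues.

**Lemma 4.** *Suppose that $S\ne0$.*

1. *Let $n=m$, $w\neq0$, and $\theta=|\arg w|<\pi/2$. Assume that $\theta<\bar\varphi$, or that $\theta=\bar\varphi$ and there are no one-sided pairs. Then for some $D\in\mathcal D$ the characteristic polynomial of $D^{-1}J$ is $(\lambda-w)^n(\lambda-\bar w)^n$.*
2. *If $n\ne m$, then for some $D\in\mathcal D$ all eigenvalues of $D^{-1}J$ equal $1/2$.*

**Proof.** We say that a matrix *admits* $w$ if it has the property in part 1.

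*Step 1. Matrices of order two.* Consider

$$K=\begin{pmatrix}a&b\\-b&c\end{pmatrix},\qquad a,c\ge0,\quad a+c>0,\quad ac+b^2>0,$$

with the angle $\varphi$ given by $\cos^2\varphi=ac/(ac+b^2)$. For $D^{-1}=\operatorname{diag}(g,h)$, the ratio

$$\frac{(\operatorname{tr}D^{-1}K)^2}{\det D^{-1}K}=\frac{(ga+hc)^2}{gh(ac+b^2)}$$

takes every positive value not less than $4\cos^2\varphi$. Make it equal to $4\cos^2\theta$ and scale $D$ so that $\det D^{-1}K=|w|^2$. This shows that $K$ admits $w$ whenever $\theta\le\varphi$ and $\theta<\pi/2$.

Any real $2\times2$ matrix with a positive definite symmetric part is orthogonally congruent to such a $K$. The conclusion therefore holds for it too, with a positive definite $D$ that need not be diagonal.

*Step 2. Splitting off a plane.* Let $K$ be a real $N\times N$ matrix with $EK$ symmetric. Write $K_V$ for the restriction of the form $\langle Ku,v\rangle$ to a subspace $V$. Suppose that $V$ is a plane on which this form has a positive definite symmetric part, and that

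$$\langle Kv,Ev'\rangle=0\qquad\forall v,v'\in V.\tag{3}$$

Define the $E$-invariant subspace

$$U=\{u:\ \langle Kv,u\rangle=\langle Kv,Eu\rangle=0\ \ \forall v\in V\}.$$

If $v+u+Ev'=0$ with $v,v'\in V$ and $u\in U$, pairing with $Kv$ gives $v=0$. Applying $E$ and repeating the argument gives $v'=0$. Since $\dim U\ge N-4$, we have $\mathbb R^N=V\oplus U\oplus EV$. The space $U$ is the sum of an $x$-part and a $y$-part of dimensions $n-2$ and $m-2$.

For $u\in U$ and $v\in V$ we also have $\langle Ku,Ev\rangle=\langle Kv,Eu\rangle=0$. The form $K$ is thus block triangular in this decomposition, with diagonal blocks $K_V$, $K_U$, and $K_V^T$.

Take any metric $D_V$ on $V$ and any block-diagonal metric $D_U$ on $U$. Transfer $D_V$ to $EV$ by $E$, and declare the three subspaces orthogonal. The resulting metric $D$ is $E$-invariant, so $D\in\mathcal D$. In a basis adapted to the decomposition,

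$$\det(\lambda D-K)=\det(\lambda D_V-K_V)^2\det(\lambda D_U-K_U).$$

By Step 1, $K$ admits $w$ if $K_U$ does and the angle of $K_V$ is at least $\theta$.

*Step 3. The case $n=m$, $\bar\varphi<\pi/2$.* Obtain $J_0$ from $J$ by setting $a=c=0$ in each one-sided pair. This does not change the angles. Rescale the pairs, match the $x$-singles with the $y$-singles, and use the complex coordinates $x_j-iy_j$. Then $E$ becomes complex conjugation, and $J_0$ becomes multiplication by

$$M=\operatorname{diag}(e^{i\varphi_1},\dots,e^{i\varphi_n}).$$

We prove two assertions by induction on $n$, for arbitrary angles in $[0,\pi/2]$ with mean $\bar\varphi<\pi/2$:

(a) if $\theta\le\bar\varphi$, then $J_0$ admits $w$;

(b) if $\theta<\bar\varphi$, then every $K$ sufficiently close to $J_0$ with $EK$ symmetric admits $w$.

For $n=1$ both follow from Step 1. For $n\geq2$ we take for $V$ a complex line $\mathbb Cv$. Condition (3) becomes $v^TMv=0$, and the angle of $(J_0)_V$ is $\arg v^*Mv$.

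If $n=2$, take $v=(e^{-i\varphi_1/2},\,ie^{-i\varphi_2/2})$. Then $v^TMv=0$, $\arg v^*Mv=\bar\varphi$, and $U=0$.

If $n\ge3$, the averages $\mu_j=(\varphi_j+\varphi_{j+1})/2$ are nonincreasing, and $\mu_1\ge\bar\varphi\ge\mu_{n-1}$. Choose $j$ with $\mu_j\ge\bar\varphi\ge\mu_{j+1}$. Let $v$ be supported on the coordinates $j,j+1,j+2$, with entries

$$e^{-i\varphi_j/2}\cos\tau,\qquad ie^{-i\varphi_{j+1}/2},\qquad e^{-i\varphi_{j+2}/2}\sin\tau .$$

Then $v^TMv=0$ and

$$v^*Mv=e^{i\varphi_j}\cos^2\tau+e^{i\varphi_{j+1}}+e^{i\varphi_{j+2}}\sin^2\tau .$$

As $\tau$ goes from $0$ to $\pi/2$, the argument of this nonzero number goes from $\mu_j$ to $\mu_{j+1}$. Fix $\tau$ for which it equals $\bar\varphi$. In particular, $\operatorname{Re}v^*Mv>0$, so Step 2 applies.

The space $U=\{u:u^*Mv=u^TMv=0\}$ is spanned over $\mathbb C$ by the other $n-3$ coordinate vectors and one real vector $u$ supported on the three chosen coordinates. In the basis $v,u,\bar v$ of these coordinates, the sesquilinear form of $M$ is triangular with diagonal $v^*Mv,\ u^TMu,\ v^*Mv$. Hence $u^TMu\ne0$. Its argument $\psi$ lies in $[0,\pi/2]$, and comparison of determinants gives

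$$2\bar\varphi+\psi=\varphi_j+\varphi_{j+1}+\varphi_{j+2}.$$

There is no ambiguity modulo $2\pi$, since both sides lie in $[0,3\pi/2]$. After scaling $u$, the form $(J_0)_U$ is of the same kind as $J_0$, with $n-2$ angles and the same mean. Step 2 and the induction hypothesis prove (a).

For (b), note that a symmetric matrix $EK$ close to the nonsingular matrix $EJ_0$ is congruent to it by a matrix close to $I$. So there is a plane $V'$ close to $V$ that satisfies (3) for $K$. The form $K_{V'}$ has a positive definite symmetric part and an angle greater than $\theta$. The corresponding space $U'$ is close to $U$, being defined by four independent equations close to those of $U$. In suitable bases of its $x$- and $y$-parts, $K_{U'}$ is therefore close to $(J_0)_U$. Step 2 and the induction hypothesis prove (b).

If $J$ has no one-sided pairs, apply (a). Otherwise, scaling the coordinates of each such pair by $\varepsilon$ and $1/\varepsilon$ turns $(a,c)$ into $(\varepsilon^2,0)$ or $(0,\varepsilon^2)$. This brings $J$ arbitrarily close to $J_0$, and (b) applies.

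*Step 4. The remaining cases.* We use Schwarz's theorem [12] in the following form. Every monic real polynomial of degree $d$ whose roots have positive real parts is the characteristic polynomial of a real tridiagonal matrix $K$ with

$$K_{11}>0,\qquad K_{jj}=0\ \ (j>1),\qquad K_{j,j+1}=-K_{j+1,j}\ne0 .$$

Assign the odd coordinates to $x$ and the even ones to $y$, or conversely. Then $K$ has the form of $J$, with $\operatorname{rank}S=1$ and $\operatorname{rank}B=\lfloor d/2\rfloor$. Counting ranks in Lemma 1 shows that $K$ consists of pairs with $a=c=0$ and one further block. This block is a one-sided pair if $d$ is even and a single if $d$ is odd. Every direct sum of this kind is thus congruent to such a $K$ by separate changes of $x$ and $y$. A metric can therefore give it any prescribed real characteristic polynomial with roots in the open right half-plane.

If $n=m$ and $\bar\varphi=\pi/2$, all blocks are pairs with $ac=0$, and one of them is one-sided because $S\ne0$. Join it with all pairs having $a=c=0$, and treat the other pairs by Step 1.

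If $n\ne m$, there is a single. Join it with all pairs having $a=c=0$ and prescribe the polynomial $(\lambda-1/2)^d$. Treat the other pairs by Step 1 with $w=1/2$, and give the other singles the metric $2$. Q.E.D.

**Theorem 1.** *Under conditions 1–3 the following assertions hold.*

1. *If $S=0$, then $\rho_c=\sqrt3/2$.*
2. *If $S\ne0$ and $n\ne m$, then $\rho_c=3/4$.*
3. *If $S\ne0$ and $n=m$, then $\rho_c=r(\bar\varphi)$.*

*The infimum is attained in cases 1 and 2. In case 3 it is attained if $\bar\varphi>\pi/3$ or if there are no one-sided pairs. In particular, in case 3 with $\bar\varphi>\pi/3$ there is $D\in\mathcal D$ with $T(D)^n=0$.*

**Proof.** If $S=0$, the eigenvalues of $D^{-1}J$ are imaginary, and

$$|p(it)|^2=1-t^2+t^4\ge3/4 .\tag{4}$$

Equality holds for $D=\sqrt2\,I$ in the coordinates of Lemma 1.

If $n\ne m$, Lemma 3 shows that $D^{-1}J$ has a real eigenvalue, so $\rho(T(D))\ge3/4$. Lemma 4 gives equality.

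Let $n=m$ and $S\ne0$. By Lemma 3, either there is a real eigenvalue, or $l=n$ and $\theta_n\le\bar\varphi$. In both cases $\rho(T(D))\ge r(\bar\varphi)$.

If $\bar\varphi>\pi/3$, apply Lemma 4 with $w=e^{i\pi/3}$. The characteristic polynomial is then $p^n$, and $T(D)^n=0$ by the Cayley–Hamilton theorem. If $\bar\varphi\le\pi/3$, choose $w$ to minimize $|p|$ on the ray of argument $\theta$, so that Lemma 4 gives $\rho(T(D))=r(\theta)$. We may take $\theta=\bar\varphi$ when there are no one-sided pairs. Otherwise $\bar\varphi>0$, and we let $\theta\uparrow\bar\varphi$. Q.E.D.

For example, consider

$$f(x,y)=x_1y_1+x_2y_2+\tfrac12(x_3^2-y_3^2).$$

With a constant metric, its bilinear part alone allows no factor below $\sqrt3/2$, and the remaining part none below $3/4$. Its angles, however, are $\pi/2,\pi/2,0$, with mean $\pi/3$. So there are two fixed matrices $G,H$ for which (1) solves the unconstrained problem exactly in three iterations from every initial point.

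## 3. Optimal Variable Metric for Saddle-Point Problems

A variable metric can do more, because it can move the error from slowly contracted directions into rapidly contracted ones. This way of approaching a determinant bound is familiar from the study of the lower spectral radius [13]. We need to perform such moves exactly, using only steps of (1). The proof of the next lemma uses techniques of control theory on Lie groups [14].

**Lemma 5.** *Suppose that $B\ne0$ and $S\ne0$. Then every real $N\times N$ matrix $g$ with $\det g>0$ has a representation*

$$g=c\,T(D_q)\cdots T(D_1),\qquad c>0,\quad D_j\in\mathcal D.\tag{5}$$

*When $g$ ranges over a compact set of such matrices, $q$ and $1/c$ can be kept bounded.*

**Proof.** We work in the coordinates of Lemma 1. Let $\Gamma$ be the semigroup of invertible matrices of the form (5). Since $\det T(D)\ge0$, it lies in the connected group $GL^+$ of matrices with positive determinant. Let $\bar\Gamma$ be its closure in $GL^+$, and let $\mathcal P$ be the space of symmetric matrices with the block structure of $\mathcal D$.

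For positive semidefinite $P\in\mathcal P$, the semigroup $\bar\Gamma$ contains $p(PJ)$ whenever this matrix is invertible. Hence it also contains

$$e^{-tPJ}=\lim_{k\to\infty}p(tPJ/k)^k,\qquad t\ge0.$$

*Step 1. Reversing time.* On each pair $J$ has nonreal eigenvalues. Identifying each pair suitably with $\mathbb C$, we may regard $J$ as multiplication by numbers $\lambda_1,\dots,\lambda_d$, one for each block, with $\lambda_j\ne0$ and $\operatorname{Re}\lambda_j\ge0$. Let $\mathcal A$ be the commutative group of blockwise multiplications by nonzero complex numbers on the pairs and by positive numbers on the singles. Let $\ell:\mathcal A\to\mathbb R^d$ list the logarithms of their moduli.

For small $t>0$, the semigroup $\mathcal A\cap\bar\Gamma$ contains the matrix equal to $p(t\lambda_j)$ on block $j$ and to the identity elsewhere. Moreover, $|p(t\lambda_j)|<1$, and this modulus tends to $1$ as $t\to0$. Therefore $\ell(\mathcal A\cap\bar\Gamma)$ contains the negative orthant. It also contains the line $\mathbb R(1,\dots,1)$, because of the factor $c$ in (5). Thus it is all of $\mathbb R^d$.

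Given $g\in\mathcal A\cap\bar\Gamma$, choose $h\in\mathcal A\cap\bar\Gamma$ with $\ell(gh)=0$. Then $gh$ lies in a compact group, so its inverse is a limit of its positive powers. It follows that $g^{-1}=h(gh)^{-1}\in\bar\Gamma$. In particular, $e^{tJ}\in\bar\Gamma$ for all real $t$.

*Step 2. Density.* For any $P\in\mathcal P$, small $\varepsilon>0$, and $t\ge0$, the Lie product formula gives

$$e^{t\varepsilon PJ}=\lim_{k\to\infty}\big(e^{tJ/k}e^{-t(I-\varepsilon P)J/k}\big)^k\in\bar\Gamma .$$

Hence the Lie algebra $\mathfrak g$ of the closed group $\bar\Gamma\cap\bar\Gamma^{-1}$ contains $\mathcal PJ$. The linear space $\mathfrak m=\{P:PJ\in\mathfrak g\}$ contains $\mathcal P$ and is closed under the operation $PJP'-P'JP$. For $P=uu^T$ and $P'=vv^T$, this operation gives

$$(u^TJv)\,uv^T-(v^TJu)\,vu^T.\tag{6}$$

If $u$ is in the $x$-space and $v$ in the $y$-space, then (6) equals $(u^TBv)(uv^T+vu^T)$. As $B\ne0$, the coefficient is nonzero for a dense set of $u,v$. So $\mathfrak m$ contains all symmetric matrices.

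We may now take arbitrary $u,v$. The skew-symmetric part of (6) is $(u^TSv)(uv^T-vu^T)$. As $S\ne0$, the same reasoning shows that $\mathfrak m$ contains all skew-symmetric matrices. Since $J$ is invertible, $\mathfrak g$ is the full matrix algebra, and $\bar\Gamma=GL^+$.

*Step 3. Exact representation.* Consider the polynomial maps

$$\Phi_q(c,P_1,\dots,P_q)=c\,p(P_qJ)\cdots p(P_1J),\qquad P_j\in\mathcal P .$$

The complex Zariski closures of their images are irreducible, and they increase with $q$ because $p(0)=1$. By dimension, they are eventually equal. The final variety contains $\Gamma$, so by Step 2 it is the whole matrix space.

For some $q$, therefore, the differential of $\Phi_q$ has rank $N^2$ outside a proper algebraic subset. In particular, this holds at a real point with $c>0$, all $P_j\succ0$, and invertible factors. Thus $\Gamma$ contains a nonempty open set $O$ whose elements have representations with this $q$ and with bounded $1/c$.

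For $g\in GL^+$, the open set $O^{-1}g$ contains some $h\in\Gamma$. Then $g$ belongs to the open set $Oh\subset\Gamma$. A compact set is covered by finitely many such sets. Q.E.D.

**Theorem 2.** *Under conditions 1–3 the following assertions hold.*

1. *If $S=0$, then $\rho_v=\sqrt3/2$.*
2. *If $S\ne0$, then*
$$\rho_v=\Bigg[\Big(\frac34\Big)^{|n-m|}\prod_{j=1}^{\kappa}r(\varphi_j)^2\Bigg]^{1/N}.\tag{7}$$
3. *If $S\ne0$ and $\varphi_1\ge\pi/3$, then $T(D_q)\cdots T(D_1)=0$ for some $D_1,\dots,D_q\in\mathcal D$.*

**Proof.** If $S=0$, then (4) gives $\det T(D)\ge(\sqrt3/2)^N$ for all $D$. The spectral radius of any matrix is at least the $N$th root of the modulus of its determinant. So $\rho_v\ge\sqrt3/2$, and Theorem 1 gives equality.

Let $S\ne0$ and $\varphi_1<\pi/3$, and denote the right-hand side of (7) by $\sigma$. Complete the list $\theta_j$ of Lemma 3 with zeros to length $\kappa$. Each conjugate pair of eigenvalues contributes at least $r(\theta_j)^2$ to $\det T(D)$, and each real eigenvalue at least $3/4=r(0)$.

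The Tomić–Weyl inequality [15] states that the partial-sum inequalities of Lemma 3 imply $\sum\chi(\theta_j)\le\sum\chi(\varphi_j)$ for every convex nondecreasing $\chi$. By Lemma 2 we may take $\chi=-\log r$, and we obtain

$$\det T(D)\ge\Big(\frac34\Big)^{|n-m|}\prod_{j=1}^{\kappa}r(\theta_j)^2\ge\sigma^N.\tag{8}$$

Hence $\rho_v\ge\sigma$.

If $B=0$, then $\sigma=3/4$, and this value is attained by $D=2J$. Suppose that $B\ne0$. Since $\varphi_1<\pi/3$, every pair has $a=c$ and is a multiple of a rotation. Choose $D_0$ to be scalar on each block, with the scalars given by the minimizers in Lemma 2. Then $T(D_0)=\Delta R$, where $R$ is a rotation and $\Delta$ is a diagonal matrix commuting with $R$. The entries of $\Delta$ are $r(\varphi_j)$ on the pairs and $3/4$ on the singles, so $\det\Delta=\sigma^N$.

Let $\Pi$ be a signed cyclic permutation matrix with determinant one. The matrices $\Pi R^{-k}$ lie in the compact group $SO(N)$. By Lemma 5, there are products of a bounded number $q_k$ of factors $T(D)$ equal to $b_k\Pi R^{-k}$, with $b_k>0$ bounded. Precede such a product by $k$ steps with the metric $D_0$. The result is a period of length $k+q_k$ with matrix $b_k\Pi\Delta^k$. Since

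$$(\Pi\Delta^k)^N=\pm(\det\Delta)^kI,$$

its spectral radius is $b_k\sigma^k$. Letting $k\to\infty$ gives $\rho_v\le\sigma$.

It remains to prove 3, which also gives (7) for $\varphi_1\ge\pi/3$. The largest argument of an eigenvalue of $D^{-1}J$ is continuous on the connected set $\mathcal D$. It is zero for the metric given by Lemma 4 with all eigenvalues equal to $1/2$. For $D=I$ in the coordinates of Lemma 1 it is at least $\pi/3$: a pair with $a=c$ has the eigenvalue $a+i$, and a one-sided pair has the eigenvalue $e^{i\pi/3}$.

So this argument equals $\pi/3$ for some $D_0$. After scaling $D_0$, the matrix $D_0^{-1}J$ has the eigenvalue $e^{i\pi/3}$, and $T(D_0)$ is singular.

Given a nonzero product $L$ of factors $T(D)$, choose $g\in GL^+$ that maps a nonzero vector of the range of $L$ into $\ker T(D_0)$. By Lemma 5, $T(D_0)gL$ is a positive multiple of another such product, and its rank is smaller than that of $L$. After at most $N$ repetitions the product is zero. Q.E.D.

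**Corollary.** *Assume conditions 1–3.*

1. *If $S\ne0$ and $\varphi_1\ge\pi/3$, there is a periodic sequence of metrics for which $\|z_k-z_*\|^{1/k}\to0$ from every initial point near $z_*$. If $f$ is quadratic and there are no constraints, the method reaches $z_*$ within one period from every initial point.*
2. *Otherwise, for every compact $\mathcal K\subset\mathcal D$ there is $c>0$ such that $\|z_{k+1}-z_*\|\ge c\|z_k-z_*\|$ whenever $D_k\in\mathcal K$ and $z_k$ is sufficiently close to $z_*$. This holds for any rule of choosing $D_k$, including rules that use the previous iterates.*

**Proof.** In the first case, the map given by one period has zero derivative at $z_*$. For an unconstrained quadratic problem, the remainder in (2) vanishes. In the second case, every $T(D)$ is invertible by (4) or (8). The inverses are bounded on $\mathcal K$, and (2) gives the estimate. Q.E.D.

We finish by comparing the two optimal factors. Let $n=m$, $S\ne0$, and $\varphi_1<\pi/3$. Then $\rho_v$ is the geometric mean of the numbers $r(\varphi_j)$. By Lemma 2 it is strictly less than $\rho_c=r(\bar\varphi)$ unless all angles are equal. The gap is most pronounced when $\bar\varphi<\pi/3\le\varphi_1$. For the angles $\pi/3$ and $0$, for instance, $\rho_c\approx0.64$ and $\rho_v=0$.

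Prescribed monotone sequences as in [2] cannot use this gap. Take an unconstrained quadratic problem and a constant step. The matrices $D_k$ then converge to some $D\in\mathcal D$. The step restriction of [2] keeps the eigenvalues of $D_k^{-1}J$ in the disc $|w|<1/2$, so every $T(D_k)$ is invertible.

Split the space into the spectral subspace of $T(D)$ for the eigenvalues of largest modulus and the complementary spectral subspace, and fix $\beta<\rho(T(D))$. In suitable norms, $T(D_k)$ for large $k$ preserves the cone where the first component is at least as long as the second, and multiplies the length of that component by at least $\beta$. By invertibility, some trajectory enters this cone. The worst-case factor is therefore at least $\rho_c$.

The metrics constructed here use the Hessian at the solution, and we give no bound on the length of the periods. Theorems 1 and 2 determine the local speed that is available to the method; they do not provide an inexpensive rule for updating the matrices.
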